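# WHEN DO ALL THE LAG REGRESSIONS OF A LINEAR PROCESS VANISH?

Claude

*Autonomous unpublished manuscript*

Li, Lu, and Linton (2012, *Econometric Theory* 28, 935–958) suggested testing serial independence by checking whether all the lag regressions $\mathbb E(X_t|X_{t-j}=x)$, $j\ge1$, are constant. We determine when this criterion is valid for causal linear processes with i.i.d. innovations of finite variance. Constancy implies independence unless the innovation law belongs to an explicit exceptional family. In particular, it does so if the innovations have a nonzero cumulant of order at least three, an infinite fourth moment, or moments of all orders. Exceptions do occur, and we characterize the scalar filters that admit them. For the all-pass ARMA(1,1) model, the moduli of the exceptional coefficients fill infinitely many disjoint intervals that accumulate at $(\sqrt5-1)/2$. The positive result extends to vector processes with independent shocks and a nonsingular impact matrix. There it shows that pairwise conditional means of the Wold innovations detect every nonfundamental non-Gaussian shock, provided that no shock is exceptional.

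## 1. INTRODUCTION

Regressing a time series on one lag at a time is a standard way to study nonlinear dependence without meeting the curse of dimensionality. Li, Lu, and Linton (2012) studied local linear estimation of the countable family
$$g_j(\mathbf x)=\mathbb E(\mathbf X_t|\mathbf X_{t-j}=\mathbf x),\qquad j=1,2,\ldots,$$
for a scalar near epoch dependent (NED) process. They proposed to test serial independence by checking that every $g_j$ is constant, and to forecast with weighted sums of the $g_j$. In this paper we ask which forms of dependence this family misses.

Among nonlinear processes it misses many, since the $g_j$ vanish for any ARCH process. The question is more delicate for the basic example of an NED process,
$$\mathbf X_t=\sum_{k=0}^\infty A_k\varepsilon_{t-k},\tag{1.1}$$
where $\{\varepsilon_t\}$ is independent and identically distributed (i.i.d.) with mean zero.

**DEFINITION 1.** *The process $\{\mathbf X_t\}$ is* flat *if $\mathbb E(\mathbf X_t|\mathbf X_{t-j})=0$ a.s. for every $j\ge1$.*

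A flat process is serially uncorrelated, so its filter is all-pass. Nontrivial all-pass filters of non-Gaussian noise are dependent (Breidt, Davis, and Trindade, 2001). They arise as the residuals when an invertible model is fitted to a noninvertible process. The question is whether they can be flat.

The known results on their predictability condition on the whole past. Rosenblatt (2000) showed, assuming a nonzero higher order cumulant, that non-minimum-phase ARMA processes have nonlinear best predictors; see also Jin (2023). Chen, Choi, and Escanciano (2017) proved, under regularity conditions, that the Wold innovations of a non-Gaussian vector ARMA model are martingale differences if and only if the shocks are fundamental. Their test, however, uses a generalized spectrum. Like those of Hong (1999) and Escanciano and Velasco (2006), it examines one lag at a time. Velasco (2022) used pairwise restrictions of this kind to locate the roots of ARMA models. Flatness is weaker than the martingale difference property, and to our knowledge the linear processes that separate the two have not been identified.

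The answer involves the following laws. Let
$$\mathcal I=(4,6)\cup(8,10)\cup(12,14)\cup\cdots.$$

**DEFINITION 2.** *A law with mean zero, variance one, and characteristic function $\varphi$ is* exceptional with index $\alpha\in\mathcal I$ *if*
$$|\varphi(u)|=\exp\{-u^2/2-P(\log|u|)\,|u|^\alpha\},\qquad u\ne0,\tag{1.2}$$
*where $P$ is continuous, periodic (possibly constant), nonnegative, and not identically zero, and if its cumulants of orders $3\le q<\alpha$ vanish.*

We prove that a flat process (1.1) with independent finite variance shocks and $\det A_0\neq0$ is i.i.d. unless one of the shocks is exceptional. In the scalar case we give a necessary and sufficient condition on the filter for exceptions to exist, and we solve it for the ARMA(1,1) model. The exceptions can have any prescribed finite number of moments, although they never have all moments.

Turning a regression identity between linear forms into a functional equation for $\log\varphi$ is a classical method; see Kagan, Linnik, and Rao (1973, Ch. 5) and Ramachandran and Lau (1991). Nonnormal solutions of the type (1.2) go back to Linnik (1953), who studied identically distributed linear forms. Flatness gives infinitely many such equations, with coefficients of both signs. Our main observation is that one weighted sum of the $g_j$, whose weights are the filter coefficients themselves, gives an equation with positive coefficients. The functions $-u^{-2}\log|\varphi(u)|$ are then harmonic for a Markov random walk in $\log u$, and a theorem of Deny (1960) determines them.

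Section 2 treats scalar processes and Section 3 treats vector processes. Section 4 gives the consequences for testing and forecasting. Two appendixes contain the lemmas and the proofs.

## 2. FLAT LINEAR PROCESSES IN ONE DIMENSION

We state the conditions for a general dimension $d$, writing $\varepsilon_t=(\varepsilon_{1t},\ldots,\varepsilon_{dt})^\top$.

**A1.** The vectors $\varepsilon_t$ are i.i.d. Their components, called the shocks, are mutually independent with mean zero and variance one.

**A2.** The real $d\times d$ matrices $A_k$ satisfy $\sum_k\|A_k\|^2<\infty$ and $\det A_0\ne0$.

**Remark 2.1.** Under A1 and A2 the process (1.1) is NED in $L_2$. We assume no densities, no higher moments, and no rationality of the filter. When $d=1$, the condition on $A_0$ only fixes the time index of the innovations.

In the rest of this section $d=1$ and $A_k=a_k$. For $s\ge2$ and $j\ge1$, define
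$$D_j(s)=\sum_{k=0}^\infty a_{k+j}\,\mathrm{sgn}(a_k)\,|a_k|^{s-1}.$$
Thus $D_j(2)$ is the autocovariance at lag $j$.

**THEOREM 2.1.** *Suppose that $\sum_ka_k^2=1$ and $0<|a_0|<1$. There is a non-Gaussian innovation law satisfying A1 for which $\{X_t\}$ is flat if and only if, for some $\alpha\in\mathcal I$,*
$$D_j(2)=D_j(\alpha)=0\quad\text{for all }j\ge1.\tag{2.1}$$
*When (2.1) holds, we have the following.*

*(i) The number $\alpha$ is the unique root in $(2,\infty)$ of $\sum_k|a_k|^\alpha=|a_0|^{\alpha-2}$.*

*(ii) Every such law is exceptional with index $\alpha$, and the resulting process is not i.i.d.*

*(iii) The symmetric laws of this kind are exactly the symmetric laws of the form (1.2) in which $P$ has every $\log|a_k/a_0|$, $a_k\ne0$, as a period. They include $\varphi(u)=\exp(-u^2/2-c|u|^\alpha)$ for all small $c>0$.*

**Remark 2.2.** By Lemma A.2, an exceptional law has a finite absolute moment of order $p>0$ exactly when $p<\alpha$. A law is therefore not exceptional if it has any one of the following properties:

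- it has a nonzero cumulant of order at least three;
- its fourth moment is infinite;
- all its moments are finite;
- its characteristic function has a zero, or satisfies $|\varphi(u)|>e^{-u^2/2}$ for some $u$.

We next solve (2.1) for the all-pass ARMA(1,1) model
$$X_t=\lambda X_{t-1}+\varepsilon_{t-1}-\lambda\varepsilon_t,\qquad0<|\lambda|<1.\tag{2.2}$$

**THEOREM 2.2.** *For each $\alpha>2$, the equation*
$$(1-\ell^2)^{\alpha-1}=\ell^{\alpha-2}(1-\ell^\alpha)\tag{2.3}$$
*has a unique root $\ell(\alpha)\in(0,1)$. This root is continuous and strictly increasing in $\alpha$, with limit $(\sqrt5-1)/2$. The process (2.2) is flat for some non-Gaussian law satisfying A1 if and only if*
$$|\lambda|\in\bigcup_{n=1}^\infty\big(\ell(4n),\,\ell(4n+2)\big).$$

**Remark 2.3.** We have $\ell(4)=1/\sqrt3$, and the first two intervals are approximately $(0.5774,0.5909)$ and $(0.5982,0.6025)$. For example, $\lambda=\ell(5)\approx0.5853$ and $\varphi(u)=\exp(-u^2/2-c|u|^5)$ with small $c>0$ give a dependent flat process. The examples in the $n$th interval have more than $4n$ moments and are NED in $L_{4n}$ with geometric stability coefficients. All their joint moments up to order $4n$ equal those of Gaussian white noise.

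## 3. GENERAL RESULTS

We now allow any dimension $d$. The shocks may have different laws, and any number of them may be Gaussian.

**THEOREM 3.1.** *Suppose that A1 and A2 hold, that $\{\mathbf X_t\}$ is flat, and that no shock is exceptional. Then $\{\mathbf X_t\}$ is i.i.d., and each non-Gaussian shock $\varepsilon_{it}$ is a linear function of $\mathbf X_t$.*

A slightly richer family of regressions removes the exceptions.

**THEOREM 3.2.** *Suppose that A1 and A2 hold and that $\{\mathbf X_t\}$ is flat. The conclusions of Theorem 3.1 hold, whatever the laws of the shocks, under either of the following conditions:*

*(a) $\mathbb E(\mathbf X_t\mathbf X_t^\top|\mathbf X_{t-j})$ is a.s. constant for every $j\ge1$;*

*(b) $\mathbb E(\mathbf X_t|\mathbf X_{t-j},\mathbf X_{t-k})=0$ a.s. for all $k>j\ge1$.*

**Remark 3.1.** Part (a) is a relative of the characterization of normality by linear regression with constant conditional variance (Lukacs and Laha, 1964). It shows that a dependent flat process looks like an ARCH process when examined one lag at a time: its conditional means vanish and some conditional variance is not constant. By part (b), it can nevertheless be predicted from two lags.

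**Remark 3.2.** The condition $\det A_0\ne0$ cannot be dropped when $d\ge2$. If two shocks have the same law, then
$$\mathbf X_t=(\varepsilon_{1t}+\varepsilon_{2t},\ \varepsilon_{1,t-1}-\varepsilon_{2,t-1})^\top$$
is flat, because $\mathbb E(\varepsilon_{1t}-\varepsilon_{2t}|\varepsilon_{1t}+\varepsilon_{2t})=0$ by exchangeability. For symmetric Bernoulli shocks it is dependent, since $X_{1t}X_{2,t+1}=0$.

## 4. APPLICATIONS TO TESTING AND FORECASTING

The independence test suggested by Li et al. (2012, Sect. 4) is based on a weighted sum of the deviations of the $g_j$ from constancy. With positive weights, its population value is zero exactly when the centered process is flat. By Theorem 3.1, this criterion separates i.i.d. sequences from all other scalar causal linear processes with finite variance and nonexceptional innovations. By Theorem 2.2, no assumption of finitely many moments can replace the exclusion of exceptional laws.

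The same examples limit the forecast $\sum_jw_jg_j(X_{t-j})$. It is zero for every choice of weights, whereas the best predictor given the past is nonzero by Theorem 3.2(b).

Our main application concerns structural moving averages. Let $\mathbf Y_t=\sum_{k\ge0}\Theta_k\varepsilon_{t-k}$, and let $\mathcal H_t$ be the closed linear span of the components of $\mathbf Y_s$, $s\le t$. The Wold innovation $\mathbf U_t$ is $\mathbf Y_t$ minus its projection on $\mathcal H_{t-1}$. Call the $i$th shock *fundamental* if $\varepsilon_{it}\in\mathcal H_t$.

**PROPOSITION 4.1.** *Suppose that A1 holds, that $\{\Theta_k\}$ satisfies A2, and that no shock is exceptional. Then all the non-Gaussian shocks are fundamental if and only if*
$$\mathbb E(\mathbf U_t|\mathbf U_{t-j})=0\quad\text{a.s. for every }j\ge1.\tag{4.1}$$

**Remark 4.1.** Compared with the characterization of Chen et al. (2017), the proposition replaces the infinite past by single lags and allows filters that are not rational. Condition (4.1) is equivalent to $\mathbb E[\mathbf U_t\exp(\mathrm i\mathbf u^\top\mathbf U_{t-j})]=0$ for all $\mathbf u$ and $j\ge1$, which is the restriction that generalized spectral tests examine. The proposition fails without the condition on the shocks. Indeed, the flat processes of Theorem 2.2 are their own Wold innovations, and their shocks are not fundamental. These are identification results, and we make no claim about power in finite samples.

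## APPENDIX A: Auxiliary Lemmas

We use two classical facts (Lukacs, 1970). By Cramér's theorem, independent summands of a normal variable are normal. By Marcinkiewicz's theorem, the exponential of a polynomial of degree greater than two is not a characteristic function. The first lemma is Deny's (1960) theorem on the real line; see also Ramachandran and Lau (1991) and Rao and Shanbhag (1994).

**LEMMA A.1.** *Let $\mu$ be a measure on $\mathbb R$ of mass at most one with $\mu(\mathbb R\setminus\{0\})>0$. Let $H\ge0$ be continuous, with $H(t)=\int H(t+s)\,\mu(ds)$ for almost every $t\in\mathbb R$. Then*
$$H(t)=\sum_\eta Q_\eta(t)e^{\eta t},$$
*where the sum is over the at most two real roots of $\int e^{\eta s}\mu(ds)=1$. Each $Q_\eta$ is continuous and nonnegative and has every point of the support of $\mu$ as a period.*

The next two lemmas explain the set $\mathcal I$. The phenomenon is due to Linnik (1953), and we include proofs for completeness.

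**LEMMA A.2.** *Suppose that the characteristic function of $\varepsilon$ satisfies (1.2) for some $\alpha>2$, with $P$ as in Definition 2. Then $\alpha\in\mathcal I$, and for $p>0$ we have $\mathbb E|\varepsilon|^p<\infty$ if and only if $p<\alpha$.*

**Proof.** Let $Z$ be the difference of two independent copies of $\varepsilon$, and let $Z_0\sim N(0,2)$. As $u\downarrow0$,
$$\mathbb E\cos(uZ)=\mathbb E\cos(uZ_0)-2P(\log u)u^\alpha+O(u^{\alpha+2}).$$
Put
$$R_n(x)=(-1)^{n+1}\Big\{\cos x-\sum_{k=0}^n\frac{(-1)^kx^{2k}}{(2k)!}\Big\}.$$
Then $0\le R_n(x)\le x^{2n+2}/(2n+2)!$, and the upper bound is asymptotically exact at zero. By dominated convergence or Fatou's lemma,
$$u^{-2n-2}\,\mathbb ER_n(uZ)\to\mathbb EZ^{2n+2}/(2n+2)!\in[0,\infty].\tag{A.1}$$
If the even moments of $Z$ and $Z_0$ agree up to order $2n$, then
$$\mathbb ER_n(uZ)=\mathbb ER_n(uZ_0)+2(-1)^nP(\log u)u^\alpha+O(u^{\alpha+2}).\tag{A.2}$$
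Choose $m\ge1$ with $2m<\alpha\le2m+2$. By (A.1), (A.2), and induction, the moments agree up to order $2m$. Hence (A.2) holds with $n=m$.

If $\alpha=2m+2$, then (A.1) and (A.2) show that $P(\log u)$ converges as $u\downarrow0$. Thus $P$ is a positive constant, contrary to Marcinkiewicz's theorem. So $\alpha<2m+2$, and
$$0\le\mathbb ER_m(uZ)=2(-1)^mP(\log u)u^\alpha+O(u^{2m+2}).\tag{A.3}$$
Letting $u\downarrow0$ along maxima of $P$ shows that $m$ is even. Therefore $\alpha\in\mathcal I$.

For $2m<p<2m+2$, the integral $\int_0^\infty\mathbb ER_m(uZ)u^{-p-1}du$ equals $\mathbb E|Z|^p$ times a finite positive constant. It converges at infinity because $\mathbb EZ^{2m}<\infty$. By (A.3), it converges at zero exactly when $p<\alpha$. Finally, $Z$ and $\varepsilon$ have finite moments of the same orders. ■

**LEMMA A.3.** *If $\alpha\in\mathcal I$, then $\exp(-u^2/2-c|u|^\alpha)$ is a characteristic function for all small $c>0$.*

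**Proof.** Write the function as $e^{-u^2/2}-c|u|^\alpha e^{-u^2/2}+\rho_c(u)$, where
$$\rho_c(u)=c^2|u|^{2\alpha}e^{-u^2/2}\int_0^1(1-y)e^{-cy|u|^\alpha}dy.$$
Its inverse Fourier transform is then $f_0+cf_1+f_{2,c}$. Here $f_0$ is the standard normal density, and $f_1$ is the bounded even function
$$f_1(x)=-\frac1\pi\,\mathrm{Re}\int_0^\infty u^\alpha e^{-u^2/2+\mathrm iux}du.$$
For $x>0$, rotate the path to $u=e^{\mathrm i\pi/6}w/x$, $w>0$. Dominated convergence gives
$$x^{\alpha+1}f_1(x)\to\pi^{-1}\Gamma(\alpha+1)\sin(\pi\alpha/2)>0\qquad(x\to\infty).$$

Choose an integer $q$ with $\alpha+1\le q<2\alpha$. The function $\rho_c$ is $q$ times continuously differentiable, and its derivatives up to order $q$ have $L_1$ norms $O(c^2)$. Hence $|f_{2,c}(x)|\le Kc^2(1+|x|)^{-\alpha-1}$ for $c\le1$ and some constant $K$.

It follows that, for small $c$, we have $cf_1+f_{2,c}>0$ outside a fixed compact interval. On that interval $f_0$ dominates the other two terms. The inverse transform is thus positive and integrable, and Fourier inversion completes the proof. ■

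From now on A1 and A2 hold and $\{\mathbf X_t\}$ is serially uncorrelated, as every flat process is. Since $\mathrm{Var}(\mathbf X_0)\ge A_0A_0^\top$ is nonsingular, we may multiply $\mathbf X_t$ by a fixed nonsingular matrix and assume that $\mathrm{Var}(\mathbf X_0)=I$. This affects neither the hypotheses nor the conclusions in Section 3.

Let $c_{lk}$ be the $l$th column of $A_k$, write $c_l=c_{l0}\ne0$, and define
$$\mathcal N=\{i:\ \varepsilon_{i0}\text{ is non-Gaussian and }\|c_i\|<1\}.$$

**LEMMA A.4.** *We have*
$$\varepsilon_0=\sum_{j=0}^\infty A_j^\top\mathbf X_j\quad\text{in }L_2,\tag{A.4}$$
*and $\|c_i\|\le1$ for every $i$. If $\|c_i\|=1$, then $c_{ik}=0$ for $k\ge1$, $\varepsilon_{it}=c_i^\top\mathbf X_t$, and $c_i^\top c_l=0$ for $l\ne i$. If $\mathcal N$ is empty, the conclusions of Theorem 3.1 hold.*

**Proof.** Let $A(z)=\sum_kA_kz^k$. Since $\{\mathbf X_t\}$ is standardized white noise, $AA^*=I$ almost everywhere on the unit circle. The matrices are square, so also $A^*A=I$. With $A_k=0$ for $k<0$, this says that
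$$\sum_jA_j^\top A_{j+m}=I\cdot1\{m=0\},\qquad m\in\mathbb Z.$$
The series in (A.4) converges by orthogonality, and the last display gives its coefficient on $\varepsilon_{-m}$. This proves (A.4).

Taking $m=0$ gives $\sum_k\|c_{ik}\|^2=1$. If $\|c_i\|=1$, the other $c_{ik}$ vanish, and (A.4) gives $\varepsilon_{i0}=c_i^\top\mathbf X_0$. Taking the covariance with $\varepsilon_{l0}$ gives $c_i^\top c_l=0$.

If $\mathcal N$ is empty, the non-Gaussian shocks therefore contribute an i.i.d. sequence to $\{\mathbf X_t\}$. The remainder is an independent Gaussian process. It is serially uncorrelated, and hence it is also i.i.d. ■

We now construct the random walk. Define
$$r_i(l,k)=\frac{c_i^\top c_{lk}}{\|c_i\|^2},\qquad p_i(l,k)=\|c_i\|^2r_i(l,k)^2,\qquad s_i(l,k)=\log|r_i(l,k)|.$$
Since $\sum_{l,k}c_{lk}c_{lk}^\top=I$, we have $\sum_{l,k}p_i(l,k)=1$. Also $r_i(i,0)=1$. A pair $(l,k)$ with $p_i(l,k)>0$ is called a *transition* from $i$ to $l$, with probability $p_i(l,k)$ and *weight* $s_i(l,k)$. The weight of a path is the sum of the weights of its transitions. A *cycle* is a path that ends where it starts.

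Let $\varphi_l$ be the characteristic function of the $l$th shock. Let $t_l$ be the logarithm of its first positive zero, with $t_l=\infty$ if there is none. For $t<t_l$, put
$$F_l(t)=-2e^{-2t}\log|\varphi_l(e^t)|,\qquad G_l(t)=F_l(t)-1.$$
The function $F_l$ is continuous and nonnegative, and it tends to one as $t\to-\infty$. A Gaussian shock has $G_l\equiv0$. Conversely, if $G_l$ vanishes on a left half-line, the symmetrized shock has Gaussian moments and so is Gaussian. The shock itself is then Gaussian by Cramér's theorem.

**LEMMA A.5.** *Suppose that $\{\mathbf X_t\}$ is flat and $i\in\mathcal N$. Then every transition from $i$ satisfies $t_i+s_i(l,k)\le t_l$. Moreover, summing over these transitions,*
$$F_i(t)=\sum_{l,k}p_i(l,k)F_l\big(t+s_i(l,k)\big),\qquad t<t_i.\tag{A.5}$$

**Proof.** Conditioning (A.4) on $\mathbf X_0$ gives
$$\mathbb E(\varepsilon_0|\mathbf X_0)=A_0^\top\mathbf X_0+\sum_{j\ge1}A_j^\top g_j(\mathbf X_0)=A_0^\top\mathbf X_0.$$
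Put $\beta=\|c_i\|^2\in(0,1)$ and
$$Z_i=c_i^\top\mathbf X_0/\beta=\sum_{l,k}r_i(l,k)\varepsilon_{l,-k}.$$
Then $\mathbb E(\varepsilon_{i0}|Z_i)=\beta Z_i$. The variable $Z_i-\varepsilon_{i0}$ is independent of $\varepsilon_{i0}$ and has characteristic function
$$W(u)=\prod_{(l,k)\ne(i,0)}\varphi_l(r_i(l,k)u).$$
Multiplying the regression identity by $e^{\mathrm iuZ_i}$ and taking expectations gives $\varphi_i'W=\beta(\varphi_iW)'$. Let $[0,u^*)$ be the largest interval on which $\varphi_iW\ne0$. On this interval, with continuous logarithms,
$$\log\varphi_i=\beta\log(\varphi_iW).\tag{A.6}$$
Thus $|\varphi_i|^{1-\beta}=|W|^\beta$. If $u^*$ is finite, both functions therefore vanish there. In either case $u^*=e^{t_i}$.

No factor of $W$ vanishes on $[0,u^*)$, which gives the stated inequality. The real part of (A.6) is (A.5). ■

In the remaining lemmas, $\{\mathbf X_t\}$ is flat and $\mathcal N$ is nonempty. By Lemma A.4, a transition from $\mathcal N$ leads either to $\mathcal N$ or to a Gaussian index. Choose a strongly connected component $\mathcal C$ of the transition graph on $\mathcal N$ from which no transition leads to $\mathcal N\setminus\mathcal C$. Then
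$$G_i(t)=\sum_{l\in\mathcal C}\sum_kp_i(l,k)G_l\big(t+s_i(l,k)\big),\qquad i\in\mathcal C,\quad t<t_i.\tag{A.7}$$
Let $I_n$ be the Markov chain that follows the transitions and is killed on leaving $\mathcal C$. Let $S_n$ be the total weight of its first $n$ transitions. Functions of $(I_n,S_n)$ are set to zero after killing. We call $\mathcal C$ *closed* if no transition leaves it. If $\mathcal C$ is not closed, the chain is killed almost surely.

**LEMMA A.6.** *Every $i\in\mathcal C$ lies on a cycle in $\mathcal C$ of positive weight, and $t_i=\infty$.*

**Proof.** Suppose that no cycle in $\mathcal C$ has positive weight. Fix $o\in\mathcal C$, and let $v_l$ be the supremum of the weights of paths in $\mathcal C$ from $o$ to $l$. It is finite, because each such path can be completed to a cycle by one fixed path back to $o$. Every transition within $\mathcal C$ satisfies
$$v_i+s_i(l,k)\le v_l.\tag{A.8}$$
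Hence $S_n-v_{I_n}$ is nonincreasing, and $S_n$ is bounded above by a constant. For all sufficiently negative $t$, (A.7) then shows that $G_{I_n}(t+S_n)$ is a bounded martingale.

If $\mathcal C$ is not closed, this martingale is eventually zero. If $\mathcal C$ is closed and (A.8) is strict for some transition, that transition is used infinitely often almost surely. Then $S_n\to-\infty$, and the martingale again tends to zero. In both cases $G_i$ vanishes on a left half-line, contrary to $i\in\mathcal N$.

There remains the case in which $\mathcal C$ is closed and (A.8) is always an equality. The nonzero $|r_i(l,k)|$, $i\in\mathcal C$, then take finitely many values. They are square summable, so there are finitely many of them. The vectors $c_i$, $i\in\mathcal C$, are linearly independent by A2. Let the columns of a matrix $O$ be an orthonormal basis of their span.

The columns of $O^\top A(z)$ with index outside $\mathcal C$ vanish. The others form a square polynomial matrix $B(z)=\sum_{k=0}^qB_kz^k$ with $B_q\ne0$, with $B_0$ nonsingular, and with $B(z)B(1/z)^\top=I$. The coefficient of $z^q$ in this product is $B_qB_0^\top\ne0$, so $q=0$. Thus $B_0$ is orthogonal, and $\|c_i\|=\|O^\top c_i\|=1$ for $i\in\mathcal C$. This again contradicts $i\in\mathcal N$.

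So a cycle of positive weight exists. By repeating it enough times, we obtain a cycle of weight $w>0$ through any given $i\in\mathcal C$. Lemma A.5 gives $t_i+w\le t_i$, and hence $t_i=\infty$. ■

To apply Lemma A.1 we observe the chain at its returns to one state. Related discretizations of positive harmonic functions appear in Lyons and Sullivan (1984).

**LEMMA A.7.** *There is $\eta>0$ such that $G_i(t)=Q_i(t)e^{\eta t}$ for all $i\in\mathcal C$ and $t\in\mathbb R$. Each $Q_i$ is continuous, periodic, nonnegative, and not identically zero.*

**Proof.** Put $H_l=F_l$ if $\mathcal C$ is closed, and $H_l=G_l$ otherwise. In the second case, iterating (A.7) and using $G_l\ge-1$ gives
$$G_l(t)\ge-\mathsf P_l(\text{the chain is alive at time }n)\to0.$$
In both cases, therefore, the $H_l$ are continuous, nonnegative, not identically zero, and satisfy (A.7).

A cycle through $l$ of weight $w>0$ and probability $\delta$ gives $H_l(t)\ge\delta H_l(t+w)$. Since $H_l$ is bounded on left half-lines, there is $K>0$ such that $H_l(t)=O(1+e^{Kt})$ for all $l\in\mathcal C$. Define
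$$\widetilde H_l(t)=\int H_l(t+y)e^{-2K|y|}dy.$$
These functions are finite and strictly positive, they satisfy (A.7), and
$$\widetilde H_l(t+s)\ge e^{-2K|s|}\widetilde H_l(t).\tag{A.9}$$

Fix $i\in\mathcal C$, and let $\tau=\inf\{n\ge1:I_n=i\}$. Following one fixed path from $i$ to $l$ and using (A.9), we find that $\widetilde H_i(t)/\widetilde H_l(t)$ is bounded away from zero. From each $l$ there is also a path of length between $1$ and $d$ that first reaches $i$ at its last step. Using (A.9) again, there is $\delta_0\in(0,1)$ such that
$$\mathbb E_l[\widetilde H_i(t+S_\tau);\,\tau\le d]\ge\delta_0\widetilde H_l(t)\qquad\text{for all }l\in\mathcal C,\ t\in\mathbb R.$$
Optional stopping at $\tau\wedge d$ and the Markov property yield
$$\mathbb E_i[\widetilde H_{I_{nd}}(t+S_{nd});\,\tau>nd]\le(1-\delta_0)^n\widetilde H_i(t)\to0.$$
Hence $\widetilde H_i(t)=\int\widetilde H_i(t+s)\mu_i(ds)$, where $\mu_i(\cdot)=\mathsf P_i(\tau<\infty,\,S_\tau\in\cdot)$.

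The difference $H_i(t)-\int H_i(t+s)\mu_i(ds)$ is nonnegative by optional stopping. We have just shown that its convolution with $e^{-2K|y|}$ is zero, so it vanishes almost everywhere. A positive cycle through $i$ contains an excursion from $i$ of positive weight, so $\mu_i(0,\infty)>0$. Lemma A.1 therefore applies to $H_i$.

Negative roots contribute nothing, because $H_i$ is bounded at $-\infty$. If $\mathcal C$ is closed, zero is a root, and its periodic coefficient equals one because $F_i(t)\to1$ as $t\to-\infty$. If $\mathcal C$ is not closed, $\mu_i$ has mass less than one, so zero is not a root. In both cases convexity leaves at most one positive root $\eta_i$. Since $G_i\not\equiv0$, this root exists and $G_i(t)=Q_i(t)e^{\eta_it}$, with $Q_i$ as stated.

All the $G_l$ are now known to be nonnegative. A transition within $\mathcal C$ therefore gives $G_i(t)\ge p_i(l,k)G_l(t+s_i(l,k))$. Letting $t\to\infty$ so that $t+s_i(l,k)$ runs through maxima of $Q_l$ shows that $\eta_i\ge\eta_l$. By strong connectedness, all the $\eta_i$ are equal. ■

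## APPENDIX B: Proofs of the Main Results

The results of Sections 2 and 4 rest on those of Section 3, so we begin there.

**Proof of Theorem 3.1.** By Lemma A.4, it is enough to show that if $\mathcal N$ is nonempty, then the shocks in $\mathcal C$ are exceptional. By Lemma A.7 they satisfy (1.2) with $\alpha=2+\eta$ and $P=Q_i/2$. By Lemma A.2, $\alpha\in\mathcal I$. It remains to treat the cumulants.

Fix an integer $q$ with $3\le q<\alpha$, and let $\kappa_l$ be the $q$th cumulant of shock $l\in\mathcal C$. For $i\in\mathcal C$, the series defining $Z_i$ involves only shocks in $\mathcal C$ and Gaussian shocks. It converges in $L_q$ by the Marcinkiewicz–Zygmund inequality, so its $q$th cumulant is the sum of those of its terms. Equation (A.6) then gives
$$\kappa_i=\sum p\,r^{q-2}\kappa_l.$$
Here and below the sums run over transitions from $i$ into $\mathcal C$, with $p=p_i(l,k)$ and $r=r_i(l,k)$.

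Let $m_l>0$ be the mean of $Q_l$ over a period. Equation (A.7) reads $Q_i(t)=\sum p|r|^\eta Q_l(t+\log|r|)$. Averaging over long intervals and applying Fatou's lemma, we get
$$\sum p|r|^\eta m_l\le m_i.$$

Put $\theta=(q-2)/\eta\in(0,1)$ and $M=\max_{l\in\mathcal C}|\kappa_l|/m_l^\theta$. Suppose that $M>0$ and that the maximum is attained at $i$. By Jensen's inequality,
$$Mm_i^\theta=|\kappa_i|\le M\sum p\,(|r|^\eta m_l)^\theta\le M\Big(\sum p|r|^\eta m_l\Big)^\theta\le Mm_i^\theta.$$
Equality holds throughout. For every transition from $i$ into $\mathcal C$, this forces $|r|^\eta m_l=m_i$, and it forces $l$ to attain the maximum too. By strong connectedness, $|r|^\eta m_l=m_i$ for all transitions in $\mathcal C$. Every cycle then has weight zero, contrary to Lemma A.6. Hence $M=0$. ■

**Proof of Theorem 3.2.** We show that $\mathcal N$ is empty. Suppose otherwise, fix $i\in\mathcal C$ and $m\ge1$, and put $V=c_i^\top\mathbf X_0$. We claim that
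$$\mathbb E(V|\mathbf X_{-m})=0,\qquad\mathbb E(V^2|\mathbf X_{-m})=\|c_i\|^2.\tag{B.1}$$
The first identity is flatness, and the second is immediate under (a). Under (b), equation (A.4) gives $\mathbb E(\varepsilon_{i0}|\mathbf X_0,\mathbf X_{-m})=V$. Therefore
$$\mathbb E(V^2|\mathbf X_{-m})=\mathbb E(\varepsilon_{i0}V|\mathbf X_{-m})=\|c_i\|^2,$$
because $\varepsilon_{i0}$ is independent of $(V-\|c_i\|^2\varepsilon_{i0},\mathbf X_{-m})$.

Fix $l\in\mathcal C$ and put $Y=c_l^\top\mathbf X_{-m}$. Enumerate all the shocks at times $t\le0$ as $\xi_1,\xi_2,\ldots$, and write $V=\sum x_n\xi_n$ and $Y=\sum y_n\xi_n$. Let $\psi_n$ be the logarithm of the characteristic function of $\xi_n$ near zero. Near the origin, the joint log characteristic function of $(V,Y)$ is $\sum_n\psi_n(x_nv+y_nu)$. It can be differentiated twice term by term, since the $\psi_n''$ are uniformly bounded near zero and $\psi_n'(0)=0$.

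By (B.1), its first derivative in $v$ at $v=0$ is zero, and its second derivative there is $-\sum x_n^2$. Thus, for small $u$,
$$\sum_nx_n^2\{\psi_n''(y_nu)+1\}=0.$$
Integrating twice and taking real parts gives
$$\sum_{n:\,y_n\ne0}\frac{x_n^2}{y_n^2}\Big\{\mathrm{Re}\,\psi_n(y_nu)+\frac{y_n^2u^2}2\Big\}=0.$$
If $x_n\ne0$, then $\xi_n$ is Gaussian or has its index in $\mathcal C$. The expression in braces is zero in the first case. In the second case, by Lemma A.7, it is nonpositive and does not vanish identically near zero. Hence $x_ny_n=0$ for every shock with index in $\mathcal C$.

For $\xi_n=\varepsilon_{l,-m}$ we have $y_n=\|c_l\|^2\ne0$, and so $x_n=c_i^\top c_{lm}=0$. As $i,l\in\mathcal C$ and $m\ge1$ were arbitrary, every transition within $\mathcal C$ has $k=0$. By the Cauchy–Schwarz inequality,
$$s_i(l,0)\le\log\|c_l\|-\log\|c_i\|.$$
No cycle can then have positive weight, contrary to Lemma A.6. ■

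**Proof of Theorem 2.1.** We first record a criterion for flatness. If $\varphi$ has no zeros and $\psi=\log\varphi$, then
$$\mathbb E\big[X_je^{\mathrm iuX_0}\big]=-\mathrm i\,\exp\Big\{\sum_k\psi(a_ku)\Big\}\sum_ka_{k+j}\psi'(a_ku).$$
The series converge locally uniformly, because $|\psi'(x)|=O(|x|)$ on compact sets. Integrating the last sum, we see that flatness is equivalent to
$$\sum_{k:\,a_k\ne0}\frac{a_{k+j}}{a_k}\psi(a_ku)=0\qquad\text{for all }u\in\mathbb R,\ j\ge1.\tag{B.2}$$
If (1.2) holds and $P$ has the periods listed in (iii), the real part of the left side is
$$-D_j(2)u^2/2-D_j(\alpha)P(\log|a_0u|)\,|u|^\alpha.\tag{B.3}$$

Suppose that a non-Gaussian law makes the process flat. Then $D_j(2)=0$ for all $j\ge1$, and $\mathcal N=\mathcal C=\{1\}$. In the proof of Lemma A.7 we have $\tau=1$, and $\mu_1$ puts mass $a_k^2$ at $\log|a_k/a_0|$ for each $a_k\ne0$. By the proof of Theorem 3.1, the law is exceptional with some index $\alpha$. By Lemma A.1, $P$ has the stated periods and
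$$\sum_ka_k^2|a_k/a_0|^{\alpha-2}=1.$$
This is the equation in (i). Its left side is strictly convex in $\alpha$ and equals one at $\alpha=2$, so there is only one root in $(2,\infty)$. By (B.2) and (B.3), $D_j(\alpha)=0$ for all $j\ge1$. The process is not i.i.d., for otherwise Theorem 3.2 would make $\varepsilon_t$ a multiple of $X_t$, contrary to $|a_0|<1$.

Conversely, suppose that (2.1) holds, and take a symmetric law of the form in (iii). Such laws exist by Lemma A.3. They are non-Gaussian, with mean zero and variance one. Since $\psi$ is real, the left side of (B.2) equals (B.3), which is zero. The process is therefore flat. A law determines its index by Lemma A.2, so the preceding paragraph shows that the $\alpha$ in (2.1) is the root in (i). ■

**Proof of Theorem 2.2.** Here $a_0=-\lambda$ and $a_k=(1-\lambda^2)\lambda^{k-1}$ for $k\ge1$, so $\sum a_k^2=1$. With $\ell=|\lambda|$, summing a geometric series gives
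$$D_j(s)=(1-\ell^2)\lambda^{j-1}\mathrm{sgn}(\lambda)\left\{\frac{\ell(1-\ell^2)^{s-1}}{1-\ell^s}-\ell^{s-1}\right\}.$$
Thus $D_j(2)=0$, and (2.1) is equivalent to (2.3).

Put $b=(1-\ell^2)/\ell$ and $\gamma=(\sqrt5-1)/2$, so that $b>1$ exactly when $\ell<\gamma$. Equation (2.3) reads
$$h(\ell,\alpha):=\ell^\alpha+\ell b^{\alpha-1}=1.$$
The function $h$ is strictly convex in $\alpha$, and $h(\ell,2)=1$.

Fix $\alpha>2$. For $\ell\ge\gamma$ we have $h(\ell,\alpha)<1$. For $\ell<\gamma$,
$$\frac{\partial h}{\partial\ell}=\alpha\ell^{\alpha-1}-(\alpha-2)b^{\alpha-1}-2(\alpha-1)\ell b^{\alpha-2}<\alpha\ell-2(\alpha-1)\ell<0.$$
Also $h\to\infty$ as $\ell\downarrow0$. Hence there is a unique root $\ell(\alpha)$, and it lies in $(0,\gamma)$. It is continuous by the implicit function theorem.

If $\alpha'>\alpha$, convexity gives $h(\ell(\alpha),\alpha')>1$, so $\ell(\alpha')>\ell(\alpha)$. For fixed $\ell<\gamma$ we have $h(\ell,\alpha)\to\infty$ as $\alpha\to\infty$, so $\ell(\alpha)\to\gamma$. By Theorem 2.1, the required set of values of $|\lambda|$ is the image of $\mathcal I$ under $\ell(\cdot)$. ■

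**Proof of Proposition 4.1.** The space $\mathcal H_{t-1}$ is contained in the closed span of the shocks before time $t$. By stationarity, $\mathbf U_t=\sum_{k\ge0}A_k\varepsilon_{t-k}$ with square summable coefficients and $A_0=\Theta_0$. Thus $\{\mathbf U_t\}$ satisfies A1 and A2, and it is serially uncorrelated.

If (4.1) holds, Theorem 3.1 makes each non-Gaussian shock $\varepsilon_{it}$ a linear function of $\mathbf U_t$. That shock therefore belongs to $\mathcal H_t$.

Conversely, a fundamental shock $\varepsilon_{it}$ lies in $\mathcal H_t$ and is orthogonal to $\mathcal H_{t-1}$, so it is a linear function of $\mathbf U_t$. After we standardize $\mathbf U_t$, it equals its projection $c_i^\top\mathbf U_t$, and hence $\|c_i\|=1$. If all non-Gaussian shocks are fundamental, $\mathcal N$ is therefore empty. By Lemma A.4, $\{\mathbf U_t\}$ is i.i.d., and (4.1) follows. ■
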